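# Learning Joint Effects from Single Knockouts with Discrete Variables and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous interventions on discrete variables that share hidden confounders, given only observational data and single-variable interventions. We assume a causal order and a Gaussian copula for the potential outcomes under each treatment combination. Marginal distributions and interactions are unrestricted, and the copula may change arbitrarily from one combination to another. For count variables, we prove that the observational distribution and the $K$ single knockouts always determine the outcome distribution under the joint knockout. If the noise does not depend on the treatments, they determine every interventional distribution. With finitely many levels, single-variable interventions identify almost every model: two levels suffice when the noise does not depend on the treatments, and three suffice in general. The number three cannot be lowered, and identification fails if the noise distribution is unrestricted.

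## 1 MOTIVATION & CONTRIBUTION

A screen that perturbs $K$ genes one at a time needs $K$ experiments, whereas testing all combinations needs exponentially many. It is therefore important to know when the first kind of data determines the results of the second. Natural variation in the unperturbed genes carries information about interactions, but that variation is confounded by the hidden state of the cell.

Saengkyongam and Silva (2020) proved that this obstacle can be overcome for continuous variables with additive, correlated Gaussian noise. Three features separate their theorem from the knockout screens that motivate it. First, expression is recorded as counts, and many other treatments are binary or ordinal. They left discrete variables as an open problem. Second, additive noise gives every unit the same contrast between any two treatment combinations. Third, their proof sets each treatment to a continuum of values, while a knockout supplies one value.

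Discreteness is a real obstruction. In a continuous additive model, the noise can be read off as a residual once the mechanism is known. A discrete observation only confines the noise to an interval, and the confounding must be recovered from a nonlinear system of multivariate normal probabilities.

**Example 1.** A biologist records transcript counts $X_1,\dots,X_K$ and a count phenotype $Y$ in control cells and in $K$ populations with one gene knocked out. The genes regulate one another and interact in arbitrary ways. An unmeasured cell state affects all counts, and also how strongly a cell responds to perturbation. The goal is the distribution of $Y$ when all $K$ genes are knocked out.

**Contribution:** We show that a Gaussian dependence structure is enough to remove all three restrictions. For counts, the joint knockout distribution is identified at every parameter value, with no rank, faithfulness or genericity condition (Theorem 1). For binary and ordinal variables, all joint effects are globally identified outside a null set (Theorem 2). This includes the multivariate probit model with interactions of all orders. The main new tool is a geometric fact: a point is determined by the differences between its squared distances to an orthant and to the neighbouring orthants, in any Euclidean metric (Lemma 1).

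## 2 BACKGROUND & RELATED WORK

### 2.1 BACKGROUND

**Structural Causal Models:** A structural causal model (SCM) assigns each variable a function of its direct causes and of exogenous noise (Pearl, 2009). Dependence among the noise variables represents hidden confounding. The intervention $do(X_k=x_k)$ replaces the equation of $X_k$ by a constant and leaves everything else unchanged.

**Analytic and Definable Functions:** A nonzero real-analytic function on a connected open set has a Lebesgue-null zero set, which is discrete in dimension one. Gaussian probabilities of boxes are analytic in the endpoints and the covariance.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Compositions and partial derivatives of definable functions are definable. We use the following facts, the first two from van den Dries (1998) and the third from Speissegger (1999).

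- **(O1)** In a definable family of finite sets, the cardinalities are bounded.
- **(O2)** Definable sets are Borel and have a dimension, which does not increase under projection. A definable set that projects to $\mathbb R^n$ with finite fibres has dimension at most $n$. A definable subset of $\mathbb R^d$ of dimension less than $d$ is null.
- **(O3)** There is an o-minimal structure with the following property. If $f$ is $C^1$ on a connected open definable set and $\partial_i f(t)=F_i(t,f(t))$ for definable $C^1$ functions $F_i$, then $f$ is definable.

We work in the structure of (O3). These facts are not needed for identification with unbounded counts.

### 2.2 RELATED WORK

**Joint Effects under Hidden Confounding:** The nonparametric theory of Lee et al. (2019) does not identify joint effects from single-variable interventions when all variables are confounded. Saengkyongam and Silva (2020) introduced the setting that we study. Jeunen et al. (2022) and Elahi et al. (2024) considered other experimental designs for the same continuous Gaussian additive model. Kekić et al. (2025) allow discrete treatments, but their outcome is a sum of one term per treatment, each with its own independent confounder. This excludes interactions between the separately intervened treatments.

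**Discrete Causal Models:** Hyttinen et al. (2011) identify confounded noisy-OR models from experiments, with one parameter per edge. Zhang and Li (2026) treat interventional counts as Poisson measurements of a latent linear SCM. In our model the discrete values are themselves the causes, and each mechanism is an arbitrary table.

**Latent Gaussian Models:** Thresholded Gaussian equations with endogenous binary variables go back to Heckman (1978), and Gaussian copulas for selection to Lee (1983). Han and Vytlacil (2017) and Chernozhukov et al. (2024) prove global identification for one treatment with an instrument, using the Gale–Nikaido theorem. The latter also let the dependence vary with the treatment level, as we do. To our knowledge, no such result is available for single-variable interventions on $K$ mutually confounded treatments.

Our proofs borrow three ideas. Identification from large outcome values appears in D'Haultfœuille and Maurel (2013). The last step of Lemma 1 is the uniqueness argument for gross substitutes (Arrow et al., 1959). The dimension count in Theorem 2(a) is in the spirit of Sontag (2002).

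## 3 PROBLEM SETTING

Let $X_1,\dots,X_K$ be treatments, $K\ge2$, and let $Y=X_{K+1}$ be the outcome. The variable $X_j$ takes the integer values from $0$ to $m_j$, where $1\le m_j\le\infty$. It is *binary* if $m_j=1$ and a *count* if $m_j=\infty$. Write $x^j=(x_1,\dots,x_j)$ and $X=X^K$. The data are generated by an SCM

$$X_j=f_j(X^{j-1},U_j),\qquad j=1,\dots,K+1,$$

whose noise variables may be dependent and of any dimension.

We are given the distribution of $(X,Y)$ in the observational regime and in regimes $do(X_k=x_k)$. A *knockout* is a regime $do(X_k=0)$. The query is $P(Y\mid do(X=x))$.

A quantity is *identified* at a model $\mathcal M$, within a class, if every model of the class that agrees with $\mathcal M$ in the given regimes assigns it the same value. In statements about almost every model, only $\mathcal M$ is restricted. Its competitors range over the whole class.

## 4 UNIDENTIFIABILITY UNDER UNCONSTRAINED NOISE

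For discrete variables, additivity on a latent scale is not enough, even when every configuration has positive probability. Write $\lceil t\rceil_+=\max(0,\lceil t\rceil)$. Let $U_1,U_2,U_3$ be independent standard normals, and define $\mathcal M$ by

$$X_1=\lceil U_1\rceil_+,\qquad X_2=\lceil U_2\rceil_+,\qquad Y=\big\lceil U_3-\tfrac12\mathbf 1\{X_1=X_2=0\}\big\rceil_+ .$$

Define $\tilde{\mathcal M}$ by replacing $U_3$ with $g(U_3)$ on the event $\{U_1>0,U_2>0\}$, where $g(u)=u+\frac14\sin^2(\pi u)$.

The map $g$ is strictly increasing and fixes the integers, so $\lceil g(u)\rceil=\lceil u\rceil$. If at most one treatment is intervened on, then $U_1,U_2>0$ forces $X\ne(0,0)$. The two models therefore agree in the observational regime and under every single-variable intervention. Under $do(X=(0,0))$, however, $P(Y>0)$ is strictly larger in $\tilde{\mathcal M}$, because $g(\frac12)>\frac12$. Some restriction on the noise distribution is thus necessary.

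## 5 PROPOSED APPROACH

We restrict the dependence of the noise and drop additivity. Give $X_j$ a separate noise variable $U_j(x^{j-1})$ and separate cutpoints for each configuration of its predecessors:

$$X_j>y\iff U_j(X^{j-1})>a_j(y\mid X^{j-1}),\qquad 0\le y<m_j. \tag{1}$$

### 5.1 MAIN ASSUMPTIONS

A *latent Gaussian SCM* is a model (1) satisfying the following.

1. (Known order) The causal order $X_1,\dots,X_K,Y$ is given.
2. (Positivity) The cutpoints are finite and strictly increasing in $y$. They tend to infinity if $m_j=\infty$.
3. (Gaussian dependence) For each $x$, the vector $U(x)=(U_1,U_2(x^1),\dots,U_{K+1}(x^K))$ is a nondegenerate Gaussian.

Nothing further is assumed about the joint law of $U(x)$ and $U(x')$. Individual effects can thus be heterogeneous and correlated with the natural treatment values. Since the cutpoints are free, every potential outcome can have any marginal distribution with full support.

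We call the model *homogeneous* if $U(x)$ does not depend on $x$. Examples are the rounded additive model $X_j=\lceil f_j(X^{j-1})+U_j\rceil_+$ and the probit model $X_j=\mathbf 1\{f_j(X^{j-1})+U_j>0\}$, with arbitrary $f_j$ and correlated Gaussian noise.

Absorbing location and scale into the cutpoints, we normalize

$$U_j(x^{j-1})=\sum_{i<j}b_{ji}(x^{j-1})\,U_i(x^{i-1})+\varepsilon_j(x^{j-1}), \tag{2}$$

where $\varepsilon_j(x^{j-1})$ is standard normal and independent of the $U_i(x^{i-1})$, $i<j$. The *parameters* are the cutpoints and the vectors $b_j(x^{j-1})\in\mathbb R^{j-1}$. The latter describe the confounding, and are constant in a homogeneous model.

Let $I_i(x)=\big(a_i(x_i-1\mid x^{i-1}),\,a_i(x_i\mid x^{i-1})\big]$, with $a_i(-1\mid\cdot)=-\infty$ and $a_i(m_i\mid\cdot)=\infty$. Solving (1) in order gives, for $D\subseteq\{1,\dots,j-1\}$,

$$
\begin{aligned}
&P\big(X^{j-1}=x^{j-1},\,X_j>y\mid do(X_D=x_D)\big)\\
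&\quad=P\big(U_i(x^{i-1})\in I_i(x)\text{ for } i<j,\ i\notin D;\ \ U_j(x^{j-1})>a_j(y\mid x^{j-1})\big).
\end{aligned}\tag{3}
$$

The parameters therefore determine the effect of every intervention on the treatments.

### 5.2 MODEL IDENTIFICATION

**Theorem 1 (Identifiability from single knockouts).** *There is an integer $L$, depending only on $K$, with the following property. Let $\mathcal M$ be a latent Gaussian SCM with $m_j>L$ for $3\le j\le K+1$, for instance any model for counts. Given the observational regime and the $K$ knockouts:*

*(a) $P(Y\mid do(X=0))$ is identified among all latent Gaussian SCMs. This statement fails if any one of the $K+1$ regimes is omitted.*

*(b) If $\mathcal M$ is homogeneous, then all its parameters, and hence all interventional distributions, are identified among homogeneous models.*

**Theorem 2 (Identifiability with few levels).** *Let all $m_j$ be finite. Suppose the observational regime and all single-variable interventions are given.*

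*(a) Take any homogeneous model, with binary variables allowed, and add $\eta_{j0}+\sum_{i<j}\eta_{ji}x_i$ to each cutpoint $a_j(y\mid x^{j-1})$. For almost every $\eta$, all parameters of the resulting model are identified among homogeneous models.*

*(b) If every variable has at least three levels, then for almost every parameter value, all parameters are identified among all latent Gaussian SCMs.*

*(c) With two three-level treatments and a binary outcome, there is a nonempty open set of parameters on which $P(Y\mid do(X=(1,1)))$ is not identified among latent Gaussian SCMs.*

Part (a) of Theorem 2 holds for every noise covariance and every pattern of interactions. Only intercepts and main effects need to be generic. A continuous outcome that is an increasing function of $U_{K+1}(x)$, with support $\mathbb R$, is covered by rounding it to arbitrary grids.

We prove Theorem 1 here and Theorem 2 in the supplementary material. Both proofs proceed by induction along the causal order.

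#### Reduction to one equation

Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ positive definite, and let $\varepsilon\sim\mathcal N(0,1)$ be independent of $Z$. Let $I_1,\dots,I_n$ be half-lines or bounded intervals of positive length. Define

$$C_0=\prod_i I_i,\qquad C_k=\{z: z_k\notin I_k,\ z_i\in I_i\text{ for }i\ne k\},$$

$$G_k(a,b)=P(Z\in C_k,\ b^\top Z+\varepsilon>a),\qquad G=(G_0,\dots,G_n).$$

Apply this with $n=j-1$, with $Z$ the first $n$ coordinates of $U(x)$, and with $I_i=I_i(x)$. By (3), at $a=a_j(y\mid x^{j-1})$ and $b=b_j(x^{j-1})$, the observational regime reveals $G_0(a,b)$. The regime $do(X_k=x_k)$ reveals $G_0(a,b)+G_k(a,b)$. So the vector $G(a,b)$ is observed, while the function $G$ depends only on the parameters of the earlier equations.

For each $b$, the function $G_0(\cdot,b)$ is an analytic bijection from $\mathbb R$ to $(0,P(Z\in C_0))$ with negative derivative. Hence $b$ and the observational data determine the cutpoints. It also follows that *every* choice of the vectors $b_j$ fits the observational data. All information about confounding comes from the experiments.

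For two candidates $b,b'$, define the set of cutpoints at which they can be confused:

$$A(b,b')=\{a\in\mathbb R:\ G(a,b)=G(a',b')\text{ for some }a'\}.$$

The equation for $G_0$ forces $a'=\psi(a)$, where $\psi$ is an increasing analytic bijection of $\mathbb R$. Thus $A(b,b')$ is the zero set of the analytic function

$$E(a)=\|G(a,b)-G(\psi(a),b')\|^2, \tag{4}$$

and is either discrete or all of $\mathbb R$.

**Proposition 1.** *Suppose all $I_i$ are half-lines and $b\ne b'$. Then $A(b,b')$ is bounded above. Moreover, it has at most $L_n$ elements, where $L_n$ depends only on $n$, and $L_1=0$.*

The proof needs two lemmas.

#### Identifying a point from neighbouring orthants

Put $\Omega=\Sigma^{-1}$ and $Q(z)=\frac12z^\top\Omega z$. For a closed convex cone $R$, let

$$V(R,b)=\max_{z\in R}\ \{b^\top z-Q(z)\}.$$

Then $V(R,\kappa b)=\kappa^2V(R,b)$ for $\kappa>0$. Up to a term not involving $R$, the number $-2V(R,b)$ is the squared $\Omega$-distance from $\Sigma b$ to $R$.

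**Lemma 1.** *Let $R_0=[0,\infty)^n$, and let $R_k$ be its reflection in coordinate $k$. For every positive definite $\Omega$, the map*

$$b\longmapsto\big(V(R_0,b)-V(R_k,b)\big)_{k=1}^n$$

*is injective on $\mathbb R^n$.*

*Proof.* Let $z^*$ attain $V(R_0,b)$, and put $\lambda=\Omega z^*-b$. The optimality conditions are $z^*\ge0$, $\lambda\ge0$ and $z_i^*\lambda_i=0$. Hence $\theta=z^*-\lambda$ has positive and negative parts $\theta^+=z^*$ and $\theta^-=\lambda$. In particular, $\theta$ determines $b=\Omega\theta^+-\theta^-$.

For $z=\theta^++v$, we have $b^\top z-Q(z)=V(R_0,b)-Q(v)-(\theta^-)^\top v$. Therefore $V(R_0,b)-V(R_k,b)$ equals

$$J_k(\theta)=\min\big\{Q(v)+(\theta^-)^\top v:\ v_k\le-\theta_k^+,\ \ v_i\ge-\theta_i^+\text{ for }i\ne k\big\}.$$

It suffices to show that $J$ is injective on $\mathbb R^n$. We use three properties.

*(i) $J_k(\theta)$ has the sign of $\theta_k$.* If $\theta_k\ge0$, then $(\theta^-)^\top v\ge0$ on the feasible set. So $J_k\ge0$, with equality exactly when $v=0$ is feasible, that is, when $\theta_k=0$. If $\theta_k<0$, then $v=-te_k$ is feasible and has negative value for small $t>0$.

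*(ii) $J_k$ is nonincreasing in $\theta_i$ for $i\neq k$.* On $\theta_i\ge0$, increasing $\theta_i$ enlarges the feasible set and leaves the objective unchanged. On $\theta_i\le0$, the constraint stays $v_i\ge0$ and the coefficient of $v_i$ decreases.

*(iii) Put $\theta^{[\mu]}=\mu\theta^+-\theta^-/\mu$ for $\mu>0$. If $\mu>1$ and $\theta_k\ne0$, then $J_k(\theta^{[\mu]})>J_k(\theta)$.* Substituting $v=\mu w$ shows that $J_k(\theta^{[\mu]})$ is the minimum of $\mu^2Q(w)+(\theta^-)^\top w$ over the feasible set of $J_k(\theta)$. By (i) this minimum is nonzero, so its minimizer $w$ is nonzero. Hence

$$J_k(\theta^{[\mu]})>Q(w)+(\theta^-)^\top w\ge J_k(\theta).$$

Now suppose $J(\theta)=J(\theta')$ with $\theta\ne\theta'$. By (i), the two vectors have the same signs. For each $i$ with $\theta_i\neq0$, there is therefore a unique $\mu_i>0$ with $\theta_i'=\theta_i^{[\mu_i]}$. Exchanging $\theta$ and $\theta'$ inverts every $\mu_i$, so we may assume that $\mu=\mu_k=\max_i\mu_i$ exceeds one.

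Every coordinate of $\theta^{[\mu]}$ is nondecreasing in $\mu$. Thus $\theta'\le\theta^{[\mu]}$, with equality in coordinate $k$. By (ii) and (iii),

$$J_k(\theta')\ge J_k(\theta^{[\mu]})>J_k(\theta),$$

a contradiction. ∎

#### Identifying the confounding vector

**Lemma 2.** *Let $C$ be a product of intervals of positive length, possibly unbounded. Let $R=\{r:C+tr\subseteq C\text{ for all }t\ge0\}$ be its recession cone, and put $S=1+2V(R,b)$. As $a\to\infty$,*

$$\log P(Z\in C,\ b^\top Z+\varepsilon>a)\sim-\frac{a^2}{2S}.$$

*Proof.* Write $V=V(R,b)$ and $\|z\|_\Omega^2=2Q(z)$. Optimizing along rays gives $b^\top r\le\sqrt{2V}\,\|r\|_\Omega$ for $r\in R$. It also gives $b^\top z^*=\|z^*\|_\Omega^2=2V$ for the maximizer $z^*$.

All points of $C$ lie within a fixed distance of $R$. On the event in question, Cauchy–Schwarz therefore gives

$$a<\sqrt{2V}\,\|Z\|_\Omega+\varepsilon+O(1)\le\sqrt S\,\big(\|Z\|_\Omega^2+\varepsilon^2\big)^{1/2}+O(1).$$

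The upper bound follows because $\|Z\|^2_\Omega+\varepsilon^2$ has the $\chi^2_{n+1}$ distribution.

For the lower bound, fix a bounded open box $C'\subset C$ and a constant $c\ge\sup_{C'}|b^\top z|$. Since $b^\top z^*+1=S$, the event occurs whenever $(Z,\varepsilon)$ lies in

$$\tfrac aS(z^*,1)+C'\times(c,c+1).$$

This set has fixed volume, and the log-density on it is $-a^2/(2S)+O(a)$. ∎

*Proof of Proposition 1.* After changing signs of coordinates, we may assume that all the half-lines point upwards. The recession cone of $C_k$ is then the orthant $R_k$ of Lemma 1.

Suppose $A(b,b')$ contains a sequence $a\to\infty$. Along it, $\psi(a)\to\infty$ and $G_k(a,b)=G_k(\psi(a),b')$. By Lemma 2, $a/\psi(a)$ tends to some $\kappa>0$, and

$$1+2V(R_k,b)=\kappa^2\big(1+2V(R_k,b')\big),\qquad k=0,\dots,n. \tag{5}$$

Subtracting these equations from the one for $k=0$ gives

$$V(R_0,b)-V(R_k,b)=V(R_0,\kappa b')-V(R_k,\kappa b').$$

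Lemma 1 yields $b=\kappa b'$. Equation (5) for $k=0$ now reads $1+2V(R_0,b)=\kappa^2+2V(R_0,b)$. So $\kappa=1$ and $b=b'$, a contradiction. Hence $A(b,b')$ is bounded above, and therefore discrete.

Next we show by induction on $d$ that the $d$-variate centred normal distribution function $\Phi_d(t;\Gamma)$ is definable, jointly in $t$ and the positive definite covariance $\Gamma$. The exponential function is definable by (O3). The derivative $\partial_{t_i}\Phi_d$ is a univariate normal density times $\Phi_{d-1}$ evaluated at rational functions of $(t,\Gamma)$, where $\Phi_0=1$. It is thus smooth and definable. So is $\partial_{\Gamma_{il}}\Phi_d$, which equals $\partial_{t_i}\partial_{t_l}\Phi_d$, halved when $i=l$ (Plackett, 1954). By (O3), $\Phi_d$ is definable.

Each $G_k$ is an orthant probability of the nondegenerate Gaussian vector $(Z,b^\top Z+\varepsilon)$. The sets $A(b,b')$, indexed by $\Sigma$, the endpoints and $b\ne b'$, therefore form a definable family. They are discrete, hence finite, and (O1) gives $L_n$.

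Finally, let $n=1$ and write $\Phi$ for the standard normal distribution function. Then $G_k(a,b)=\mathbb E[\Phi(bZ-a);Z\in C_k]$. The difference $\Phi(bz-a)-\Phi(b'z-a')$ has the sign of a nonconstant affine function. That sign is constant and nonzero on the interior of one of the half-lines $C_0,C_1$. So $A(b,b')$ is empty. ∎

#### Proof of Theorem 1

Let $L=\max_{n\le K}L_n$, and let $\mathcal M'$ agree with $\mathcal M$ in the given regimes. We show by induction on $j$ that the two models have the same $b_j(0)$ and $a_j(\cdot\mid0)$. For $j=1$ this follows from the distribution of $X_1$.

For $j\ge2$, the induction hypothesis gives both models the same function $G$ at $x=0$, and all intervals $I_i(0)$ are half-lines. Each of the $m_j$ cutpoints $a_j(y\mid0)$ lies in $A(b_j(0),b_j'(0))$. Since $m_j>L_{j-1}$, Proposition 1 forces $b_j(0)=b_j'(0)$. For counts, its first assertion already suffices. The cutpoints then agree by monotonicity of $G_0$.

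At $j=K+1$, with $b=b_{K+1}(0)$, we obtain the identified expression

$$P(Y\le y\mid do(X=0))=\Phi\left(\frac{a_{K+1}(y\mid 0)}{\sqrt{1+b^\top\Sigma b}}\right).$$

If both models are homogeneous, their vectors $b_j$ now agree at every configuration. A second induction on $j$, using only $G_0$, shows that all their cutpoints agree. This proves (b).

It remains to show that no regime can be omitted in (a). Start from a count model with all $b_j=0$, cutpoints that do not depend on $x$, and $a_j(0\mid\cdot)=0$. Change $b_{K+1}(0)$ to $\beta$, where $\beta=e_k$ if knockout $k$ is omitted and $\beta=(1,\dots,1)$ if the observational regime is omitted.

The conditional law of $\beta^\top Z+\varepsilon$ given $X=0$ is the same in all remaining regimes, by independence in the first case and by symmetry in the second. We can therefore adjust $a_{K+1}(\cdot\mid0)$ so that none of these regimes changes. In each of them, the event $X=0$ restricts some coordinates to $Z_i\le0$, including one with $\beta_i=1$. This makes $\beta^\top Z+\varepsilon$ strictly stochastically smaller. The joint knockout involves no such conditioning, so its outcome distribution has changed. ∎

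### 5.3 MODEL ESTIMATION

Although the proof uses tails, estimation needs only finitely many cell frequencies. As in Saengkyongam and Silva (2020), we pool the regimes in one likelihood.

**Likelihood.** If all $m_j$ are finite, let $\vartheta$ list the parameters of the class in Theorem 2(a) or 2(b). Regime $r$ gives a multinomial sample with probabilities $p_r(\vartheta)$ computed from (3).

For counts and knockouts, fix an integer $m>L$. Reduce each record to the index $j$ of its first nonzero entry together with $\min(X_j,m)$, using one further cell for the all-zero record. By (3), the resulting probabilities $p_r(\vartheta)$ depend only on the finite vector

$$\vartheta=\big(b_j(0),\ a_j(y\mid0)\big)_{j\le K+1,\ y<m}.$$

The proof of Theorem 1(a) identifies $\vartheta$ from these cells, and $\vartheta$ determines $P(Y\le y\mid do(X=0))$ for $y<m$.

In either case, take independent samples of sizes $N_r$ and let $N=\min_rN_r$. Let $\hat\vartheta$ maximize the pooled likelihood over a compact set of parameters containing the true $\vartheta$.

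**Proposition 2.** *If $\vartheta$ is identified, then $\|\hat\vartheta-\vartheta\|=O_P(N^{-\gamma})$ for some $\gamma>0$. For almost every $\vartheta$, one may take $\gamma=\frac12$. The ratios of the sample sizes are unrestricted.*

*Proof.* Let $\hat p_r$ be the empirical frequencies. By the definition of $\hat\vartheta$,

$$\sum_rN_r\,\mathrm{KL}\big(\hat p_r\,\|\,p_r(\hat\vartheta)\big)\le\sum_rN_r\,\mathrm{KL}\big(\hat p_r\,\|\,p_r(\vartheta)\big)=O_P(1).$$

Pinsker's inequality gives $\|p(\hat\vartheta)-p(\vartheta)\|=O_P(N^{-1/2})$. On a compact set, a nonnegative analytic function is bounded below by a positive multiple of a power of the distance to its zero set (Łojasiewicz, 1959). Applying this to $\|p(\cdot)-p(\vartheta)\|^2$ proves the first claim.

We may take $\gamma=\frac12$ whenever, in addition, the Jacobian of $p$ at $\vartheta$ has full column rank. If that rank were deficient everywhere, the constant rank theorem would give an open set of unidentified parameters. This contradicts Theorems 1 and 2, where for Theorem 2(a) we integrate over the remaining parameters. Some maximal minor is therefore a nonzero analytic function, and the rank is full almost everywhere. ∎

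## 6 DISCUSSION

Single-variable experiments can identify joint effects without continuous variables or additive noise. Under Gaussian dependence, each experiment reveals the outcome distribution among units whose natural treatments miss the target combination in exactly one place. For the joint knockout, these $K$ groups and the units that hit the target determine the confounding, however strong it is.

Several questions remain open. We have not computed the smallest valid $L$, and we do not know whether the exceptional set in Theorem 2(a) can be nonempty. Global identification of non-homogeneous models with only binary variables is also unresolved. Finally, our results are theoretical, and the constants in Proposition 2 may grow quickly with $K$, since the relevant cells can be rare. Large screens will probably need further structure, such as sparse mechanisms. Theorem 1 continues to hold in every such submodel.

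## SUPPLEMENTARY MATERIAL: PROOF OF THEOREM 2

### A HOMOGENEOUS MODELS

Fix $j\ge2$ and the shifts of the earlier equations. Put $n=j-1$ and $b=b_j$. Consider the configurations $x^{(0)}=0$ and $x^{(i)}=m_ie_i$, $i=1,\dots,n$, of the predecessors of $X_j$. All their intervals are half-lines. Let $A_i(b,b')$ be the set $A(b,b')$ for configuration $x^{(i)}$, and define

$$T=\{(b',\alpha_0,\dots,\alpha_n):\ b'\ne b,\ \alpha_i\in A_i(b,b')\text{ for all }i\}.$$

This set is definable. By Proposition 1, its fibres over $b'\in\mathbb R^n$ are finite. By (O2), its projection to $(\alpha_0,\dots,\alpha_n)\in\mathbb R^{n+1}$ has dimension at most $n$ and is null.

The vector $\big(a_j(0\mid x^{(i)})\big)_{i=0}^n$ is an invertible affine function of $(\eta_{j0},\dots,\eta_{jn})$, so it avoids this projection for almost every shift. The exceptional set is definable jointly in all shifts. By Fubini's theorem, almost every $\eta$ avoids the projections for all $j$ simultaneously.

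Fix such an $\eta$, and let a homogeneous competitor have the same distributions. Its first equation agrees with ours. If its first $j-1$ equations agree, then $b_j'\ne b_j$ would place our cutpoint vector in the projection of $T$. Hence $b_j'=b_j$, and $G_0$ determines all cutpoints of equation $j$. Induction proves (a). ∎

### B THREE LEVELS SUFFICE

Intermediate levels give bounded intervals, so Proposition 1 must be extended. By (2), we have $\Sigma=(\mathrm{Id}-B)^{-1}(\mathrm{Id}-B)^{-\top}$ with $B$ strictly lower triangular. Fix the type of each interval: lower half-line, upper half-line or bounded. Let $t$ list the finite endpoints. It ranges over a convex open set.

**Lemma 3.** *For almost every $(B,t,b,a,\tilde a)$, there is no $b'\ne b$ such that both $a$ and $\tilde a$ belong to $A(b,b')$.*

*Proof.* The exceptional sets below are projections of locally closed sets. They are therefore $\sigma$-compact, and Fubini's theorem applies to them.

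*Step 1: given $(B,b)$, all $b'$ with $A(b,b')=\mathbb R$ lie in a finite set that does not depend on $t$.*

Let $H$ index the half-lines, and change signs so that they point upwards. The recession cone of $C_0$ is

$$R_0=\{z:z_H\ge0,\ z_i=0\text{ for }i\notin H\}.$$

For $k\in H$, the recession cone $R_k$ of $C_k$ is the reflection of $R_0$ in coordinate $k$. For $k\notin H$, we use $C_0\cup C_k$, whose recession cone is $R_k=R_0+\mathbb Re_k$. If $A(b,b')=\mathbb R$, Lemma 2 gives (5) for these cones.

Apply Lemma 1 to the restriction of $Q$ to the coordinates in $H$. As in Proposition 1, we obtain $\kappa=1$ and $b_H'=b_H$. If $H$ is empty, $\kappa=1$ follows directly from $V(R_0,\cdot)=0$.

For $k\notin H$, equation (5) now says $V(R_k,b')=V(R_k,b)$. With $b_H'=b_H$ fixed, the left side is a convex function of $b_k'$ alone. It is at least $V(R_0,b)$. Equality holds exactly when the maximizer $z^*$ over $R_0$ is also optimal over $R_k$, that is, when $b_k'=(\Omega z^*)_k$. A convex function on $\mathbb R$ with a unique minimizer takes each value at most twice. This leaves at most $2^n$ candidates for $b'$, and the equations defining them do not involve $t$.

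*Step 2: given $(B,b)$, for almost every $t$ the set $A(b,b')$ is discrete for all $b'\ne b$.*

Fix a candidate $b'\ne b$ from Step 1. The function $E$ in (4) is analytic jointly in $(a,t)$. Suppose it vanishes identically, and send the upper endpoints of the bounded intervals to infinity. The functions $G(\cdot,b)$ and $G(\cdot,b')$ converge uniformly to those of a product of half-lines. The map $\psi$ converges pointwise to the corresponding map, because the limiting $G_0$ is continuous and strictly monotone in $a$. In the limit $A(b,b')=\mathbb R$, which contradicts Proposition 1.

Hence $E(a,\cdot)$ is a nonzero analytic function of $t$ for some $a$, and $A(b,b')\ne\mathbb R$ for almost every $t$. There are only finitely many candidates, so the claim follows.

*Step 3: for almost every $(B,t,b,a)$, the equation $G(a',b')=G(a,b)$ has at most countably many solutions.*

The Jacobian determinant of $G:\mathbb R^{n+1}\to\mathbb R^{n+1}$ is analytic in $(B,t,b,a)$. At $B=0$ and $b=0$, row $k$ of the Jacobian is a positive multiple of $(-1,\mathbb E[Z\mid Z\in C_k])$. For $k\ge1$, independence gives

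$$\mathbb E[Z\mid Z\in C_k]-\mathbb E[Z\mid Z\in C_0]=-\frac{\mathbb E[Z_k\mid Z_k\in I_k]}{P(Z_k\notin I_k)}\,e_k.$$

This is nonzero unless $I_k$ is symmetric about zero, so the determinant does not vanish identically.

For almost every $(B,t)$, the map $G$ is thus a local diffeomorphism almost everywhere, and preimages of null sets are null. By Sard's theorem, almost every $(a,b)$ is mapped to a regular value. The preimage of a regular value is discrete.

*Step 4.* For almost every $(B,t,b,a)$, Step 3 leaves at most countably many $b'\ne b$ with $a\in A(b,b')$. By Step 2, each of these sets $A(b,b')$ is countable. Almost every $\tilde a$ avoids their union. ∎

To prove (b), fix $j\ge2$ and $x^{j-1}$. Consider the entries of the corresponding $B$, the finite endpoints of $I_1(x),\dots,I_{j-1}(x)$, the vector $b_j(x^{j-1})$, and the cutpoints $a_j(0\mid x^{j-1})$ and $a_j(1\mid x^{j-1})$. These are distinct coordinates of the parameter vector. There are finitely many pairs $(j,x^{j-1})$, so almost every model satisfies the conclusion of Lemma 3 for all of them.

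For such a model, suppose a competitor has the same distributions and the same first $j-1$ equations. Lemma 3 forces the same $b_j(x^{j-1})$ at every configuration, and $G_0$ then forces the same cutpoints. Induction proves (b). ∎

### C TWO LEVELS DO NOT SUFFICE

Let $K=2$, $m_1=m_2=2$ and $m_3=1$. At $x=(1,1)$, write $I_k=(u_k-\delta_k,u_k+\delta_k]$, $b=b_3(x)$ and $\alpha=b^\top u-a_3(0\mid x)$. With the other parameters fixed, $(\alpha,b)$ affects the given distributions only through

$$h_0=P(Y=1\mid X=x),\qquad h_k=P(Y=1\mid X=x,\ do(X_k=1)),\quad k=1,2.$$

The substitution $z_k=u_k+\delta_ks_k$, with $s_k\in[-1,1]$, shows that these conditional probabilities extend smoothly through $\delta=0$. At $\delta=0$ and $\Sigma=\mathrm{Id}$,

$$\Phi^{-1}(h_0)=\alpha,\qquad \Phi^{-1}(h_k)=\frac{\alpha-b_ku_k}{\sqrt{1+b_k^2}},$$

whereas

$$P(Y=1\mid do(X=x))=\Phi\left(\frac{\alpha-b^\top u}{\sqrt{1+\|b\|^2}}\right).$$

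Take $u=(-\frac12,0)$ and $\alpha=1$. The vectors $b=(0,1)$ and $b'=(\frac43,1)$ both give $\Phi^{-1}(h)=(1,1,1/\sqrt2)$. Their joint effects are $\Phi(1/\sqrt2)$ and $\Phi(5/\sqrt{34})$, which differ.

The Jacobian of $\Phi^{-1}(h)$ in $(\alpha,b_1,b_2)$ is triangular. Its diagonal entries are $1$ and $-(u_k+\alpha b_k)/(1+b_k^2)^{3/2}$, which are nonzero at both points. By the implicit function theorem, every $(\Sigma,u,\delta,\alpha,b)$ near the first point has a companion $(\alpha',b')$ near the second, with the same $h$ and a different joint effect. Restricting to small $\delta_1,\delta_2>0$ gives the open set in (c). ∎
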